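# Stretto: Beating the Factor Two for Scheduling Pairwise Block Updates on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When both data and model are partitioned, a data block can be processed only while it holds the parameter blocks that it updates. If each data block needs two parameter blocks, an epoch is a non-preemptive schedule of the edges of a graph. The largest total duration $L$ at a vertex is a lower bound on the epoch length, and greedy scheduling achieves $2L$. This guarantee dates from 1985, when the problem was studied as file transfer scheduling. We prove that, for an absolute constant $\varepsilon>0$, every graph with arbitrary edge durations has a schedule of length at most $(2-\varepsilon)L$. The graph need not be bipartite, and the durations need not be small. Any set of disjoint edges is allowed to run in parallel. Given the durations, the schedule is found in deterministic polynomial time. It follows that file transfer scheduling with arbitrary numbers of ports can be approximated within a factor below 2. Our constant $\varepsilon$ is very small.

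## 1 Introduction

Large latent space models are often trained by cutting the data into blocks and processing, at the same time, blocks that touch disjoint parameters [9]. Such a run is equivalent to a sequential pass, so the parallelism introduces no staleness. Its cost is waiting. Blocks have unequal durations, and a block cannot start until its parameters are released.

Fugue [13] keeps the barriers between sub-epochs and fills the waiting time with extra updates. Its authors also suggest letting workers advance at different times, and going beyond row and column partitions. Together these suggestions raise a basic question. *With no barriers, and with an arbitrary pairwise dependency structure, how much waiting is unavoidable?*

Let $L$ be the total duration of the work on the busiest parameter block. A scheduler that starts any available data block finishes within $2L$, because a block waits only while one of its two parameter blocks is in use. We show that a better factor is always possible: every instance has a schedule of length $(2-\varepsilon)L$. Our algorithm, *Stretto*, finds one when the durations are known and workers are not scarce. Some such knowledge is needed, since no deterministic scheduler that is ignorant of the durations can give this guarantee.

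The greedy bound is tight for a block only if its two parameter blocks are almost never busy together. We therefore construct a short window in which every parameter block is busy more than half of the time. We put this window in the *middle* of the epoch and schedule greedily in both directions. There are two difficulties. First, the condition must hold at every vertex, although durations occur on all scales, including the scale of the window. Second, on non-bipartite graphs the condition can be impossible to meet, as a triangle of long edges shows. We repair the second problem by forcing an additional overlap at the end of the epoch.

## 2 Related Work

Block-stratified stochastic gradient descent is due to Gemulla *et al.* [9]. Fugue [13] adds constraints and extra local updates. FPSGD [21] and NOMAD [20] remove the barriers by assigning free blocks dynamically. We study only the length of an epoch, and make no claim about convergence rates.

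On general graphs, our problem is the file transfer problem of Coffman, Garey, Johnson and LaPaugh [6], who proved the greedy factor 2 for one port per vertex. We know of no published improvement by a constant for arbitrary durations. For equal durations the problem is edge coloring, and Shannon's bound of $3L/2$ is tight [16].

The bipartite case is open shop scheduling, where the factor 2 appears in Bárány and Fiala [2]. Improving it is discussed as an open problem in [15, 19]. Tong, Xu and Dong [18] recently proved that the exact ratio of greedy schedules on $m$ machines is $2-1/m$. Cherniavskii *et al.* [5] obtain optimal schedules when the maximum machine load is at least $23m$ times the longest operation. A recent preprint [22] gives an approximability lower bound of $4/3$. Our bound does not depend on the number of vertices or on the longest duration, and it allows odd cycles.

We use several existing techniques. Lemma 1 follows the scale-by-scale use of the local lemma in Harvey [10]. Lemma 2 is the Beck–Fiala argument [3] in its multicolor form [7]. Partitions of graphs into paths on two and five vertices were studied by Egawa and Furuya [8]. We need a random partition of a similar kind, with prescribed marginals and local dependence.

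## 3 Stretto — Scheduling an Epoch from the Middle

An instance is a loopless multigraph $G=(V,E)$ with durations $p_e>0$. Vertices are parameter blocks and edges are data blocks. A *schedule* gives each edge an interval of length $p_e$, so that intervals of edges sharing a vertex have disjoint interiors. The *load* of a vertex is the total duration of its edges, and $L$ is the largest load.

Matrix factorization gives a bipartite graph of row and column blocks. The network model $Y\approx\theta B\theta^\top$ of [13], with $B$ held fixed during the epoch, gives a general graph, because block $Y_{IJ}$ updates $\theta_I$ and $\theta_J$. A data block that needs only one parameter block is represented by a pendant edge.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that every instance has a schedule of length at most $(2-\varepsilon)L$. Given rational durations, it can be computed in deterministic polynomial time.*

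### 3.1 Scheduling Algorithm

**Normalization.** Merge parallel edges, which will run back to back. Take two copies of the graph, and join each vertex of load below $L$ to its copy by an edge that raises both loads to $L$. Then rescale time so that $L$ is a large absolute constant. From now on, $G$ is simple and all loads equal $L$.

**High-level overview.** The window is $W=[-1,1]$. An edge is *long* if $p_e\ge2$ and *short* otherwise. We cover some vertices by small *tiles* of long edges, which may extend beyond $W$ on either side.

The other vertices form the *reserve* and are kept busy by short edges. Some join *teams*, whose members work with each other on edges of similar duration. The rest are *stars*, which work with *helpers* during the helpers' spare time.

```
Input: graph G, durations p
Normalize G
Define a random partition into tiles and a reserve      (Section 4.2)
Define random teams, stars and helpers                  (Section 4.3)
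Fix an outcome that is balanced around every vertex     (Lemma 1)
Schedule tiles, teams and stars around the window W     (Section 4.4)
Extend greedily, forward from 1 and backward from -1    (Section 4.1)
```
Algorithm 1: Stretto.

## 4 Theoretical Analysis

We begin with three tools, which are proved in the Appendix.

**Lemma 1 (Balancing).** *Fix $B\ge1$ and let $\eta$ be sufficiently small in terms of $B$. Suppose each $v\in V$ receives one of at most $\eta^{-B}$ labels, as a function of independent finite random variables, and that:*

1. *changing one variable changes at most $B$ labels;*
2. *in every outcome, each label is forced by the values of at most $B$ variables;*
3. *each label is a function of at most $\eta^{-B}$ variables, and each variable enters at most $\eta^{-B}$ labels.*

*Let $(w_{av})$ have entries in $[0,\eta]$, and row and column sums at most 1. Then some outcome satisfies, for every row $a$ and label $\ell$,*
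$$\Big|\sum_v w_{av}\big(\mathbf 1[v\text{ has label }\ell]-\Pr[v\text{ has label }\ell]\big)\Big|\le2\eta^{1/5}.$$

**Lemma 2 (Rounding).** *A fractional assignment of edges of duration at most $\eta$ to bins can be made integral, within its support, so that the load of each vertex in each bin changes by at most $4\eta$.*

**Lemma 3 (Fine instances).** *For sufficiently small $\eta$, a simple bipartite instance with loads at most 1 and durations at most $\eta$ has a schedule of length at most $1+6\eta^{1/60}$.*

**Definition 1: Constants.** We choose the following in order.

- Let $\lambda=1/100$. Cut $W$ into 200 *slots* of length $\lambda$, and put $Z=[-0.7,0.7]$.
- Choose $\xi\le\lambda/4000$ so small that Lemma 3 schedules, in time $\lambda$, every simple bipartite instance with durations at most $\xi$ and loads at most $0.995\lambda$.
- Choose $g\le\xi/200$ with $1/(10g)$ an integer. Put $n=5/g$ and $\rho=1/(4n^2)$.
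- Choose $\gamma>0$ sufficiently small, and put $h=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$.
- Choose $L$ sufficiently large.

The notation $O(\cdot)$ hides absolute constants. A term $o(1)$ tends to zero as $L\to\infty$ with the earlier constants fixed, uniformly over all graphs.

**Definition 2: Seed.** In a partial schedule, an edge is *central* if its interval meets $W$. It is *terminal* if it is long, starts after time 1 and ends at time $L$. Let $b_v$ be the busy time of $v$ inside $W$. A *seed* is a partial schedule consisting of central and terminal edges, in which every vertex satisfies one of the following:

- $b_v\ge1.05$;
- $b_v\ge1$ and $v$ has a terminal edge.

### 4.1 From a seed to an epoch

**Lemma 4.** *Every seed extends to a schedule of length at most $2L-0.04$.*

*Proof.* We use the horizon $[-L+0.04,\,L]$. A central edge at $v$ extends at most $L-b_v$ beyond $W$, and at most $L-b_v-2$ if $v$ has a terminal edge. So the seed lies in the horizon.

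Move forward from time 1, starting an unscheduled edge whenever its whole interval is free at both endpoints and lies in the horizon. Then do the same backward from time $-1$. Suppose that $e=uv$ is never scheduled.

Let $\tau$ be the earliest start of a terminal edge at $u$ or $v$, with $\tau=L$ if there is none. If both vertices had been idle at a time in $[1,\tau-p_e]$, then $e$ would have started. One of them is busy throughout $[\tau,L]$. So they are both idle for at most $p_e$ time to the right of $W$, and likewise to the left. The time outside $W$ at which at least one of them is busy is therefore at least
$$2L-2.04-2p_e.$$

Their total work outside $W$ is at most $2(L-p_e)-b_u-b_v$. Either $b_u+b_v\ge2.05$, or $b_u+b_v\ge2$ and both vertices are busy throughout $[L-2,L]$. In both cases that same time is at most $2L-2.05-2p_e$, a contradiction. ∎

It remains to construct a seed. Theorem 1 then holds with $\varepsilon=0.04/L$.

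### 4.2 Tiling with long edges

There are three kinds of tiles. All their edges are long.

- A **pair** is one edge. It either starts at $-0.1$, leaving both endpoints *free on the left*, or ends at $0.1$, leaving them *free on the right*.
- In a **triangle** $uvw$, the edge $uv$ ends at 0, the edge $vw$ starts at 0, and $wu$ ends at $L$. This is feasible because $p_{vw}+p_{wu}\le L$. The vertex $w$ is free on the left, and $u$ is free on the right.
- In a **five-path** $z\,u\,v\,u'z'$, the edge $zu$ starts at $-0.1$ and $u'z'$ ends at $0.1$. We call $v$ the *hub*. Its arms $uv$ and $vu'$ will later be placed to the left of $-0.1$ and to the right of $0.1$, respectively.

Every tile vertex other than a hub already meets the requirement of Definition 2. Let $r_v$ be the fraction of the load of $v$ that comes from short edges.

**Lemma 5.** *There is a random partition of $V$ into tiles and a reserve $U$, with some tile vertices designated as helpers, that has the following properties. Here $\pi_v=\Pr[v\in U]$ and $C_0$ is an absolute constant.*

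*(a) We have $r_v-C_0\gamma\le\pi_v\le(1+C_0\gamma)r_v$, and $\pi_v=0$ if $r_v<\gamma$.*

*(b) Each vertex is in $U$ or is a helper with probability at least $1/6$. A helper is a hub or has a free side, and the two sides are equally likely.*

*(c) The labels recording these roles satisfy conditions 1–3 of Lemma 1 with $\eta=2/L$ and with $B$ depending only on $\gamma$.*

*Proof.* Consider nonnegative weights $x$ on the long edges with $\sum_{e\ni v}x_e=1-r_v$ for every $v$. The weights $p_e/L$ qualify. Take an extreme point of this polytope. The incidence vectors of its support are linearly independent, so each component of the support is a tree or contains exactly one cycle, which is odd.

Orient each tree away from a root, each cycle cyclically, and all other edges away from their cycle. Every vertex now has at most one parent. Let $a_v$ be the weight of the edge from the parent of $v$, with $a_v=0$ at a root. Then
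$$a_v+\sum_{w\text{ child of }v}a_w=1-r_v.\tag{1}$$
A cycle is *small* if its length is at most $2h$. A vertex is *ordinary* if it is not on a small cycle.

**Step 1: sampling a matching.** Extreme fractional matchings take the value 1 on a matching and $1/2$ on disjoint odd cycles [1]. So, on the edges meeting a small cycle $C$, the vector $x$ is the mean of a random vector that is either a matching or equals $1/2$ on $C$ and 0 elsewhere. Make one such draw for each small cycle. In the second case we call $C$ a *ring* and regard its vertices as covered.

Independently, each ordinary vertex $v$ points to a child $w$ with probability $a_w/(1-a_v)$, and otherwise points to nothing. Each ordinary vertex with an ordinary parent is *marked* with probability $\gamma$. The status of an ordinary vertex $v$ is given by the first applicable rule:

1. A root is unclaimed. If the parent is on a small cycle, $v$ is claimed exactly when its parent edge was drawn.
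2. A marked vertex is claimed with probability $a_v$, using a private coin.
3. If the parent does not point to $v$, then $v$ is unclaimed.
4. Otherwise, $v$ is claimed exactly when its parent is unclaimed.

Call $v$ *active* if this recursion uses rule 4 at most $h$ times and finds $v$ unclaimed.

Suppose we cut off the recursion by treating the $(h+1)$-st ancestor as marked. Conditionally on the marks, induction down the ancestors shows that $v$ is claimed with probability $a_v$. The cutoff has no effect when rule 4 is used at most $h$ times, and the marks alone guarantee this with probability at least $1-(1-\gamma)^h\ge1-\gamma$. Hence
$$(1-\gamma)(1-a_v)\le\Pr[v\text{ is active}]\le1-a_v.$$

Let $M$ consist of the drawn matchings, together with the edge from each active vertex to the child it points to, if that child is unmarked. This is a matching, because a child matched by an edge from its parent is never active. An edge with an ordinary upper endpoint belongs to $M$ with probability at least $(1-2\gamma)x_e$.

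A vertex with $r_v\ge\gamma$ is a *volunteer* if it is active and points to nothing, or if it is uncovered on a small cycle. Every other uncovered vertex is a *defect*. By (1),
$$r_v-\gamma\le\Pr[v\text{ volunteers}]\le r_v,\qquad\Pr[v\text{ is a defect}]\le3\gamma.\tag{2}$$

**Step 2: moving defects away from dead ends.** Call $v$ *soft* if $r_v\ge0.1$. A *stub* is a non-soft vertex that either has no children, or has exactly one child, which in turn has a childless non-soft child.

By (1), a stub has $a_v>0.8$. So it has a parent, and the parent edges of the stubs are pairwise disjoint.

Perform the following round twice. Every stub that is a defect *seizes* its parent. If a ring contains seized vertices, choose one of them and replace the ring by the perfect matching of its other vertices. Then delete the matching edges at all seized vertices, and match each seized vertex to its stub. Vertices that lose their cover become defects. Covered vertices cease to be defects or volunteers.

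Suppose a stub $w$ loses its cover because its partner $u$ is seized by $s$. Since $u$ has only one stub child, $w$ is the parent of $u$. By the definition of a stub, $s$ is then childless. Thus the defective stubs in the second round all have children, and they create no further defective stubs. After two rounds, no defect is a stub.

By (2), a given stub seizes with probability at most $6\gamma$. A vertex with $k$ children is therefore now a defect with probability at most
$$3\gamma+6\gamma(k+1)\le9\gamma(k+1).\tag{3}$$

**Step 3: absorbing the defects.** Each defect $v$ defines a *route* going down from it. No route enters a ring, since the parent of a ring vertex lies in the ring.

- **(A) $v$ has at least two children.** It picks an ordered pair of distinct children uniformly at random. If one is uncovered, the route is the edge to the first such child. Otherwise the two children and their partners form a five-path with hub $v$.
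- **(B) $v$ is soft and has at most one child.** The route is $v$ alone, and it proposes to put $v$ in $U$.
- **(C) Otherwise, $v$ has exactly one child $u$.** If $u$ is uncovered, the route is $vu$. If not, let $z$ be its partner. If $z$ is soft, the route is $vuz$, and it proposes to pair $v$ with $u$ and put $z$ in $U$. If $z$ is not soft, it has a child, because $v$ is not a stub. Let $w$ be its first child. The route is $vuzw$ if $w$ is uncovered, and otherwise is the five-path that continues to the partner of $w$.

A route is *open* if it leads down to an uncovered vertex, and *closed* otherwise. A vertex is *touched* if it occurs on a route in a position other than the start. Walking upward from a touched vertex, the first uncovered vertex reached is the start of its route. Hence each vertex is touched by at most one route.

The open routes therefore concatenate into disjoint maximal *chains*, each of which is a path or an entire odd cycle. We treat them as follows.

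- A cycle becomes a triangle, or one five-path and some pairs.
- On a path with three or five vertices, pair off all vertices except the last.
- Tile any other path completely with pairs and at most one five-path, beginning with a pair. If its last vertex starts a closed route, cancel that route.

Carry out all other closed routes. The remaining edges of $M$ become pairs, and the remaining volunteers enter $U$. Tile each ring as we tiled a cyclic chain, under a uniformly random rotation and reflection. Choose the free side of each pair by a fair coin belonging to its upper endpoint. This gives the partition. The helpers are the untouched tile vertices that are hubs or have a free side.

**Step 4: verification.** A vertex can be touched only by the route of one of its four nearest ancestors. By (3), an ancestor with $k\ge2$ children is a defect and picks the relevant child with probability at most $9\gamma(k+1)\cdot2/k\le27\gamma$. An ancestor with one child is a defect with probability at most $18\gamma$. So a vertex is touched with probability at most $108\gamma$.

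A volunteer fails to enter $U$ only if it is seized or touched. Any other member of $U$ is soft, and is either touched or in case (B). These events have probability $O(\gamma)$, and soft vertices have $r_v\ge0.1$. With (2), this proves (a).

An untouched vertex that is outside the rings and does not start a route of type (C) is in $U$, in a pair, or a hub. A ring vertex is a helper with conditional probability at least $1/5$. This proves (b) for small $\gamma$.

For (c), form a random graph $H$ from the small cycles, the drawn edges, the pointers, the parent edges of stubs, and the edges from each vertex to its first child and to its chosen pair of children. The degrees of $H$ are at most 7. The label of $v$ is determined within distance $O(h)$ of $v$ in $H$. Indeed, membership in $U$ requires only testing whether a nearby chain has three or five vertices, and the only untouched vertex of a chain lies in its first pair.

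The variables in this neighborhood, together with those of the parents of its vertices, force the label. Changing one variable changes only labels within distance $O(h)$ of its owner in the old or the new $H$. This gives conditions 1 and 2 with a bound of $7^{O(h)}$. The graph of long edges has degrees at most $L/2$, which gives condition 3. ∎

The multiplicative upper bound in (a) is essential. If vertices with little short load entered the reserve too often, they would demand more work than their neighbors could supply.

### 4.3 Teams, stars and helpers

**Classes.** A short edge has class 0 if $p_e\le\xi$. Otherwise it has the class $m$ for which $(m-2)g<p_e\le(m-1)g$. Nonzero classes satisfy $200\le m\le n$, so there are at most $n$ classes.

**Teams and stars.** For a short edge $uv$, put
$$y_{uv}=\phi_u\phi_v\,p_{uv}/L,\qquad\text{where }\phi_v=\min(1,\pi_v/r_v).$$
While the remaining edges of some class at some vertex $u$ have total $y$-weight in $(0,\gamma^2/n)$, remove them and *charge* them to $u$. Each vertex is charged at most $\gamma^2$ in total. Let $t_m(v)$ be the surviving weight of class $m$ at $v$. It is zero or at least $\gamma^2/n$, and $\sum_mt_m(v)\le\pi_v$.

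A vertex of $U$ joins team $m$ with conditional probability $t_m(v)/\pi_v$, and otherwise becomes a star. So $v$ is a star with probability $\sigma_v=\pi_v-\sum_mt_m(v)$.

For $r_v\ge\gamma$ and a short edge $uv$, define the *demand*
$$d_{vu}=\big(1-\phi_u+(C_0+1)\gamma\big)\frac{p_{uv}}L+y_{uv}\mathbf 1[uv\text{ is charged to }u],\qquad D_v=\sum_ud_{vu}.$$
We claim that
$$D_v\ge\max(\sigma_v,\gamma^2),\qquad\sum_vd_{vu}=O(\gamma).\tag{4}$$
To see this, split $\sigma_v$ into four terms:

- $\pi_v-\phi_vr_v$, which is at most $C_0\gamma r_v$;
- $\phi_vr_v-\sum_uy_{uv}$, which is at most $\sum_u(1-\phi_u)p_{uv}/L$;
- the weight of the edges at $v$ that are charged to neighbors;
- the weight charged to $v$, which is at most $\gamma^2\le\gamma r_v$.

Their sum is at most $D_v$, and $D_v\ge\gamma r_v\ge\gamma^2$. The second part of (4) follows from $(1-\phi_u)r_u\le C_0\gamma$.

**Choices within teams.** Each team member picks a uniform color, red or blue, and a uniform tag $\tau_v$ modulo $Q=2n+3$. With probability $\rho$ it becomes a helper, with a uniformly random free side. Its *zone* is $[-0.1,1]$ if it is free on the left, $[-1,0.1]$ if it is free on the right, and $W$ if it is not a helper.

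For team $m\ne0$, define the *periods*
$$T_i=[-4+ig,\,-4+(i+m)g],\qquad1\le i\le n+1.$$
A non-helper owns the periods in a uniformly random residue class modulo $m$. A helper that is free on the left owns consecutive periods laid end to end rightward from $-0.1$. One that is free on the right owns those laid leftward from $0.1$. Thus a member owns a given period with probability within $\rho$ of $1/m$. Its periods with $i\le n$ are *required*, and they cover its zone.

**Offers.** Helpers with a free side, whether from tiles or teams, are *outer helpers*. Helpers that are hubs, and all stars, are *inner helpers*. Each helper makes one *offer*. With probability $1/2$ it offers private service to a single star. Otherwise it offers a uniformly random admissible slot.

The admissible slots lie in $[-1,-0.1]$ or $[0.1,1]$, according to the free side, for an outer helper. They lie in $Z$ for an inner helper. We regard the kind of the helper (outer or inner) and its free side as part of the offer. Given the kind, each possible offer has probability at least $1/360$.

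Every vertex is a helper with probability at least $\rho/6$. So each $v$ with $r_v\ge\gamma$ can fix in advance a class and a kind such that, summing over its edges of that class,
$$\sum_ud_{vu}\Pr[u\text{ is a helper of that kind}]\ge\frac{\rho D_v}{12n}.\tag{5}$$
We call these the class and the kind that $v$ *uses*.

**Balancing.** Include all the choices above in the vertex labels. The number of labels does not depend on $L$. Take the following rows:

- $(y_{uv}/t_m(u))_u$ over surviving edges of class $m$, for each $v$ and $m$;
- $(d_{vu})_u$ over edges of the class that $v$ uses, for each $v$ with $r_v\ge\gamma$;
- $(d_{vu}/D_v)_v$, for each $u$.

Each entry is at most $p_{uv}/L$ times a constant independent of $L$, and each edge contributes to at most six entries. After division by a constant, Lemma 1 applies with $\eta=2/L$. Fix the resulting outcome. In every row, the weight on any set of labels is now within $o(1)$ of its expectation.

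For a star $v$ and an offer $o$ of the kind it uses, let $D_{v,o}$ be the sum of $d_{vu}$ over the helpers that make offer $o$ and are joined to $v$ in the class it uses. By (4) and (5),
$$D_{v,o}\ge\rho D_v/(10^4n).$$
Give these helpers the *shares* $s_{vu}=d_{vu}/D_{v,o}$, and set all other shares to zero. For each $v$ and $o$, the shares sum to 1. The third family of rows and (4) give, for every $u$,
$$\sum_{v\text{ star}}s_{vu}\le\frac{10^4n}{\rho}\big(O(\gamma)+o(1)\big)\le\frac\xi{10}.\tag{6}$$
The last inequality is our main requirement on $\gamma$.

### 4.4 Building the seed

**Teams of nonzero class.** Fix $m\neq0$. Form a bipartite graph whose nodes are the pairs $(u,i)$ in which $u$ is a member of team $m$ that owns $T_i$. Join $(u,i)$ to $(v,j)$ if $uv$ is a surviving edge of class $m$, the colors of $u$ and $v$ differ, and
$$|i-j|\le1,\qquad\tau_u+\tau_v\equiv i+j\pmod Q.$$
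The tags determine $\{i,j\}$, and no vertex owns consecutive indices. So each edge of $G$ gives at most one edge of this graph. Give that edge the weight
$$f_{uv}=\frac{2mQ\,y_{uv}}{t_m(u)\,t_m(v)}.$$
By balancing, for each node $(u,i)$ and each index $j$ with $|i-j|\le1$, the weight from $(u,i)$ to nodes of index $j$ differs from 1 by at most $\rho m+o(1)\le\zeta$, where $\zeta=1/(3n)$.

From each required red node $(u,i)$, send flow $f_{uv}\big(1-\frac i{n+1}\big)$ along each edge to index $i$, and flow $f_{uv}\frac i{n+1}$ along each edge to index $i+1$. Each such node sends at least $1-\zeta$. A blue node of index $j$ receives at most
$$(1+\zeta)\Big(1-\frac j{n+1}+\frac{j-1}{n+1}\Big)=(1+\zeta)\frac n{n+1}\le1-\zeta.$$
Hall's theorem gives a matching that covers the required red nodes. By symmetry, another covers the required blue nodes. By the Mendelsohn–Dulmage theorem [14], a single matching covers both sets.

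Run each matched edge inside $T_i\cap T_j$, which has length at least $(m-1)g$. Every required period is busy except for less than $2g$ time. A zone has length at least 1.1 and overlaps at most $2/(mg)+2$ of its owner's periods. Hence
$$b_v\ge1.1-4/m-4g\ge1.05.$$

**Edges of class 0.** We assign these edges fractionally to slots. For each slot $J$:

- A surviving edge $uv$ between oppositely colored members of team 0, both of whose zones contain $J$, gets the fraction $1.98\lambda\,y_{uv}/\big(p_{uv}\,t_0(u)\,t_0(v)\big)$.
- Suppose a star $v$ uses class 0 and does not itself offer $J$. It *requests* each edge to a helper $u$ offering $J$, with the fraction $0.99\lambda\,s_{vu}/p_{uv}$.

Every fraction is $o(1)$, so the total for each edge is below 1. Put the remainder in a dummy bin.

In a given slot, a vertex acts in at most one of three capacities: team member, requesting star, or helper. The edges assigned to the slot therefore form a bipartite graph. By balancing, a team member has load between $0.99\lambda(1-\rho)-o(1)$ and $0.99\lambda+o(1)$. A requesting star has load $0.99\lambda$. A helper has load at most $\lambda\xi/10$, by (6).

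Apply Lemma 2. All loads become at most $0.995\lambda$, and those of team members and requesting stars are at least $0.98\lambda$. By the choice of $\xi$, the edges assigned to each slot can be scheduled inside it. Members of team 0 now have $b_v\ge0.98\cdot1.1>1.05$.

**Private helpers.** Let $q=\lceil2/\xi\rceil+2$. Each star that uses a nonzero class asks for $q$ helpers for each private offer of the kind it uses. By (6), the numbers $qs_{vu}$ form a fractional solution in which each helper is used at most once. Integrality of bipartite flows gives an integral solution.

Draw an arc from each star to each of its private helpers. In-degrees are at most 1, so the directed cycles are vertex-disjoint. Delete their arcs. Each star loses at most one helper, and the digraph becomes acyclic. In particular, no edge is used by both of its endpoints.

**Stars and hubs.** Process these vertices in an order in which each star precedes its private helpers. When $v$ is reached, define $I_v$ to be:

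- its offered slot, if it offered one;
- the interval in which it serves a star privately, if such an edge has been scheduled;
- the point $0$, otherwise.

We maintain the invariant that $I_v$ meets $Z$. Write $I_v=[s,t]$.

If $v$ is a hub, or a star that uses outer helpers, its zone is
$$W\setminus\big(\min(s,-0.1),\ \max(t,0.1)\big).$$
If $v$ uses inner helpers, its zone is $Z\setminus(s,t)$. Since $s\le0.7$ and $t\ge-0.7$, in both cases
$$|\text{zone of }v|+|I_v\cap W|\ge1.2.\tag{7}$$

A hub covers its zone with its two arms, laid outward from the inner ends of the zone. A star that uses a nonzero class covers its zone by laying edges to its private helpers end to end, outward from the inner ends, and stopping when the zone is covered. It has enough helpers, because each edge is longer than $\xi$.

Such a star uses outer helpers only on their free sides. Every edge that it lays to an inner helper has an endpoint of its interval in $Z$, which preserves the invariant.

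A star that uses class 0 keeps the edges it requested in slots contained in its zone, and cancels its other requests. This leaves at most $2\lambda+0.04$ of its zone idle. The cancellations harm no other vertex, since we never count an offered slot as busy time for its helper.

The interval $I_v$ is itself busy, unless it is a slot or a point. By (7), every star and hub has
$$b_v\ge1.2-3\lambda-0.04>1.05.$$

**Proof of Theorem 1.** Delete all non-terminal edges whose intervals miss $W$. This changes no $b_v$. The central edges do not conflict, since helpers serve only on their free sides or inside $I_v$.

The one remaining possibility is a conflict at the vertex $u$ of a triangle $uvw$, between its terminal edge and an edge $e$ that it serves on the right. Such an edge ends by time
$$1+p_e<p_{uv}+p_e\le L-p_{wu},$$
so there is no conflict. We have built a seed, and Lemma 4 completes the schedule.

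Each probability used above depends on a bounded number of variables with bounded ranges, so it can be computed exactly. The other steps are linear programming, matching, flows, greedy scheduling and Lemmas 1–3. The Appendix shows that our applications of these lemmas take deterministic polynomial time. ∎

### 4.5 Ports and unknown durations

In the full file transfer problem [6], vertex $v$ has $k_v$ ports and may run up to $k_v$ edges at once.

**Theorem 2.** *For arbitrary graphs, known durations and arbitrary numbers of ports, non-preemptive file transfer scheduling has a deterministic polynomial-time $(2-\varepsilon/2)$-approximation.*

*Proof.* At each vertex, the intervals of an optimal schedule split into $k_v$ families of disjoint intervals. So its edges can be divided among its ports with loads at most $\mathrm{OPT}$. The approximation scheme for identical machines [11] finds a division with loads at most $(1+\varepsilon/4)\mathrm{OPT}$. Make each port a vertex and apply Theorem 1. The result follows from $(2-\varepsilon)(1+\varepsilon/4)\le2-\varepsilon/2$. ∎

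A standard adversary argument shows why Stretto needs the durations.

**Proposition 1.** *A deterministic non-preemptive scheduler that learns the duration of an edge only when the edge finishes cannot guarantee length $cL$ for any $c<2$.*

*Proof.* On $K_{k,k+1}$, give duration $k-1$ to every edge started before time $k-1$. These edges form a matching, so they miss a vertex on the larger side. Give the $k$ edges at that vertex duration 1, and give all other edges an arbitrarily small duration. Then $L$ is arbitrarily close to $k$, and the schedule ends no earlier than $2k-1$. ∎

## 5 Discussion

The worst-case ratio of the shortest epoch to the largest load lies between $3/2$, which a triangle of equal edges attains, and $2-\varepsilon$. We have not tried to optimize $\varepsilon$. It is far too small to matter on a real cluster, and so we report no experiments. The model also omits communication costs and limits on the number of workers.

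Two questions remain. The first is whether Shannon's factor $3/2$ holds for arbitrary durations. The second concerns data blocks that need $k\ge3$ parameter blocks, as in tensor factorization [12], where greedy scheduling gives $kL$. Our proof does not cover that case.

## Appendix

### A.1 Proof of Lemma 1

We use two published results.

*Talagrand's inequality* [17]. Let $X$ be a function of independent variables. Suppose that for every outcome $\omega$ there is a set $C(\omega)$ of at most $s$ coordinates such that $|X(\omega)-X(\omega')|\le B\,|\{i\in C(\omega):\omega_i\ne\omega_i'\}|$ for all $\omega'$. Then
$$\Pr[|X-\operatorname{med}X|\ge t]\le4\exp\big(-t^2/(4B^2s)\big).$$

*The deterministic local lemma* [4]. Write $A'\sim A$ when two distinct events share a variable. Suppose that there are numbers $x(A)\in(0,1/2]$ with
$$\Pr[A]\le\Big(x(A)\prod_{A'\sim A}\big(1-x(A')\big)\Big)^{3/2}\quad\text{for every }A.$$
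Then some outcome avoids all the events. It can be found deterministically, in time polynomial in the numbers of events and variables, the sizes of their ranges, and the time needed to compute conditional probabilities.

Put $\delta=\eta^{1/5}$. Expand the entries in binary, and let $S_{a,k}$ be the set of $v$ for which $w_{av}$ has the digit $2^{-k}$. Only levels with $2^{-k}\le\eta$ occur. By the column bound, each $v$ lies in at most $2^k$ sets of level $k$.

Discard the levels with $2^{-k}<\eta/|V|$. Cut every other $S_{a,k}$ into pieces of size $n_k=k\lceil\eta^{-1/2}\rceil$, and discard the remainder. The weight discarded from a row is $O(\eta^{1/2}\log(1/\eta))\le\delta$.

For a piece $S$ and a label $\ell$, let $X$ count the elements of $S$ with label $\ell$. Let $A$ be the event $|X-\mathbb EX|>\delta|S|$. By the row bound, it suffices to avoid all these events.

Conditions 1 and 2 let us apply Talagrand's inequality with $s=B|S|$. In particular, the mean and the median of $X$ differ by $O(\sqrt{B^3|S|})$. Since $\delta^2|S|\ge\eta^{-1/10}$ is large,
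$$\Pr[A]\le e^{-3\kappa|S|},\qquad\text{where }\kappa=\delta^2/(100B^3).$$

Set $x(A)=e^{-\kappa|S|}$. For small $\eta$, the sum of $x(A)$ over the events whose piece contains a given $v$ is at most
$$\eta^{-B}\sum_{k\ge1}2^k\exp\big(-k\eta^{-1/10}/(100B^3)\big)\le\kappa\eta^{2B}/2.$$
By condition 3, at most $|S|\eta^{-2B}$ labels share a variable with a label in $S$. Hence $\prod_{A'\sim A}(1-x(A'))\ge e^{-\kappa|S|}$, and the local lemma applies. ∎

Conditional probabilities can be computed in polynomial time in both of our applications. In Section 4.3, $\eta$ is a constant, so each event involves $O(\log|V|)$ variables with bounded ranges, and we enumerate. In Lemma 3, $X$ is a sum of independent indicators, and we use dynamic programming.

### A.2 Proof of Lemma 2

Call a vertex–bin pair *live* if the edges still assigned to it with fractions strictly between 0 and 1 have total duration above $4\eta$. Suppose that $F>0$ assignment variables are fractional.

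Each variable contributes at most $2\eta$ in total to its two pairs, so fewer than $F/2$ pairs are live. Each edge with a fractional variable has at least two, so there are at most $F/2$ such edges. We can therefore move the fractional variables, preserving the total for each edge and the load of each live pair, until one of them becomes integral.

Repeat until all variables are integral. After a pair ceases to be live, its load changes by at most $4\eta$. ∎

### A.3 Proof of Lemma 3

If $\eta\le1/|E|$, run the edges one after another. Otherwise we reduce the claim for $\eta$ to the claim for $\eta^2$.

Put $\delta=\eta^{1/60}$. Edges of duration at most $\eta^3$ form one group. Divide the other edges into groups within which durations differ by a factor of at most $1+\delta$. For small $\eta$, there are at most $\delta^{-2}$ groups in all.

Let $\ell_c(v)$ be the load of group $c$ at $v$, and put
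$$n_c(v)=\lceil\ell_c(v)/\delta^3\rceil,\qquad N=\lceil\delta^{-3}+\delta^{-2}\rceil.$$
Each vertex fixes disjoint subsets of $\mathbb Z_N$ of sizes $n_c(v)$. It shifts all of them by one independent uniform residue, obtaining sets $A_c(v)$. The bins are the elements of $\mathbb Z_N^2$. Spread an edge $uv$ of group $c$, with $u$ on the left, uniformly over $A_c(u)\times A_c(v)$.

In bin $(i,j)$, the vertex $u$ has edges only from the group with $i\in A_c(u)$. Its load there is
$$\frac1{n_c(u)}\sum_v\frac{p_{uv}}{n_c(v)}\mathbf 1[j\in A_c(v)],$$
where the sum is over its edges in that group. This expression has mean at most $\delta^3/N\le(1+2\delta)/N^2$. The same holds for vertices on the right.

Apply Lemma 1 with the shifts as labels and with the rows $(p_{uv}/n_c(v))_v$. Then apply Lemma 2. The total error is at most $2N\eta^{1/5}+4\eta\le\delta/N^2$. So every load in every bin is at most
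$$\Lambda=(1+3\delta)/N^2.$$

Within a bin, different groups use disjoint sets of vertices and can run in parallel. A group with durations in $[s,(1+\delta)s]$ has degrees at most $\Lambda/s$. By König's edge coloring theorem, it can be scheduled in time $(1+\delta)\Lambda$. The group of smallest durations satisfies $\eta^3\le\eta^2\Lambda$, so recursively it needs time at most $(1+6\delta^2)\Lambda\le(1+\delta)\Lambda$.

Running the bins one after another takes time at most $(1+\delta)(1+3\delta)\le1+6\delta$. Each edge enters at most one subproblem per level, and there are $O(\log\log|E|)$ levels. The construction therefore takes polynomial time. ∎
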